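# Integrals of the empirical stable tail dependence function: singular weights and non-smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for tree-structured extreme value models are driven by integrals of the empirical stable tail dependence function. Hu, Peng and Segers proved that these integrals are asymptotically normal if the integrating measure is finite and does not charge the non-smooth points of the model. We remove both restrictions. For every stable tail dependence function, in every dimension, the centred integrals converge whenever the measure has finite energy and an integrated bias vanishes. The energy condition cannot be weakened in general. For finite positive measures we determine exactly when the limit is normal. We also characterize the monotone weight functions under which the empirical and empirical beta estimators converge uniformly, which answers a question of Kiriliouk, Segers and Tafakori.

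## 1 Introduction

The joint occurrence of extremes in a random vector is described by its stable tail dependence function $\ell$. The standard estimator $\hat\ell_{n,k}$ is based on ranks and goes back to Huang (1992) and Drees and Huang (1998). Many fitting procedures use it only through integrals, among them the moment estimators and M-estimators of Einmahl et al. (2008, 2012).

The limit theory of $\hat\ell_{n,k}$ has mostly been developed without weights. Einmahl et al. (2012) proved uniform weak convergence for smooth $\ell$, and Bücher et al. (2014) treated general $\ell$ in the hypi-topology. Einmahl and Segers (2021) covered functional data. Bücher et al. (2026) obtained finite-sample linearizations in high dimensions, on sets where the derivatives of $\ell$ are regular. For inference on Markov tree models, Hu, Peng and Segers (2024, Theorem 1), henceforth HPS, proved joint asymptotic normality of integrals $\int\sqrt k(\hat\ell_{n,k}-\ell)\psi\,d\mu$. They require that $\mu$ is finite, that $\psi\in L^2(\mu)$, and that $\mu$ does not charge the discontinuities of the partial derivatives of $\ell$.

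These conditions exclude natural statistics. Logarithmic rank scores lead to infinite measures such as $dx\,dy/(xy)$, and the tail dependence coefficient of a max-linear model may sit on a kink of $\ell$. Infinite measures call for weighted approximations. In dimension two, Einmahl et al. (2006) allowed power weights vanishing at the origin, and Cai et al. (2015) used power weights vanishing on an axis for the process with known margins. Hu and Segers (2026) is related recent work for the Hüsler–Reiss model. For copulas, weighted convergence is due to Berghaus et al. (2017) and Berghaus and Segers (2018), under conditions on second derivatives. Kiriliouk et al. (2018) posed the corresponding problem for the empirical and empirical beta stable tail dependence functions in arbitrary dimension.

Our aim is to find out how far the theorem of HPS extends. Let $x_{(2)}$ be the second largest coordinate of $x$, and put $\nu=\psi\mu$. Theorem 1 holds for every $\ell$ and replaces finiteness of $\nu$ by
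$$\iint\min(x_{(2)},y_{(2)})\,|\nu|(dx)\,|\nu|(dy)<\infty .$$
Its bias condition follows from that of HPS when $\nu$ is finite. Theorem 2 shows that the conditions for convergence, for normality and for the centring are sharp. Theorem 3 solves the problem of Kiriliouk et al. without conditions on second derivatives.

Several ideas have classical precedents. The distinction between centring at the expectation and at the target parallels the results of Hájek (1968) and Hoeffding (1973) on linear rank statistics, and we follow Hájek in combining truncation with a variance inequality. Limits given by directional derivatives appear in Shapiro (1991). The integral test in Theorem 3 is that of Chibisov and O'Reilly; see O'Reilly (1974). Goix et al. (2015) applied Vapnik–Chervonenkis (VC) bounds for rare sets to $\hat\ell_{n,k}$. Our main step is to show that convexity of $\ell$ alone confines the effect of ranking to the scale $x_{(2)}$, both uniformly and in variance.

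Section 2 fixes the setting. Section 3 contains the theorems and two examples, and Section 4 returns to Markov trees. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Tail dependence and its estimation

Let $d\ge2$, and let $\xi^1,\dots,\xi^n$ be independent copies of a $d$-variate vector $\xi$ with continuous margins $F_j$. We assume throughout that
$$\ell_t(x):=t^{-1}\mathsf P\{1-F_j(\xi_j)\le tx_j\text{ for some }j\}\to\ell(x),\qquad t\downarrow0,\quad x\in[0,\infty)^d .$$
Then $\ell(x)=\mathsf E\max_jx_jA_j$ for a non-negative random vector $A$ with unit means (Falk, 2019). In particular, $\ell$ is convex and homogeneous. Its right-hand partial derivatives are
$$\dot\ell_j(x)=\mathsf E\big[A_j\mathbf 1\{x_jA_j\ge x_iA_i\text{ for all }i\ne j\}\big].\tag{1}$$
We write $e_j$ for the unit vectors, $\|x\|$ for the maximum norm and $\lambda_{ij}=2-\ell(e_i+e_j)$ for the tail dependence coefficients.

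Let $k=k(n)\to\infty$ with $t=k/n\to0$, and take $n$ so large that $t\le1/12$. If $R^i_j$ is the rank of the $i$th observation in coordinate $j$, the empirical stable tail dependence function is
$$\hat\ell_{n,k}(x)=\frac1k\sum_{i=1}^n\mathbf 1\{R_j^i>n+\tfrac12-kx_j\text{ for some }j\}.$$
Put $\rho(x)=\sum_jx_j-\ell(x)$ and $\hat\rho(x)=\sum_j\hat\ell_{n,k}(x_je_j)-\hat\ell_{n,k}(x)$. For $x\in[0,1/t]^d$ we study
$$\alpha_n(x)=\sqrt k\{\rho(x)-\hat\rho(x)\}=\sqrt k\{\hat\ell_{n,k}(x)-\ell(x)\}+\sqrt k\sum_j\{x_j-\hat\ell_{n,k}(x_je_j)\}.\tag{2}$$
The last sum is a non-random rounding error of size at most $d\min\{\|x\|,1/(2k)\}$. It is negligible for finite measures. Including it makes $\alpha_n$ vanish on the axes, which is needed for integrals against singular measures to exist.

The second-order condition of HPS is as follows.

**Assumption 1.** For some $\zeta>0$: (i) $\ell_u-\ell=O(u^\zeta)$ as $u\downarrow0$, uniformly on the unit simplex; (ii) $k=o(n^{2\zeta/(1+2\zeta)})$.

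### 2.2 The limit process

Let $W$ be a continuous centred Gaussian process on $[0,\infty)^d$ with covariance $\ell(x)+\ell(y)-\ell(x\vee y)$. Write $W_j(y)=W(ye_j)$ and $\mathbf W(x)=(W_j(x_j))_{j=1}^d$. With $\ell'(x;h)$ the one-sided directional derivative, define
$$\alpha(x)=W(x)+\ell'\big(x;-\mathbf W(x)\big).\tag{3}$$
By homogeneity, $\alpha(s\,\cdot)$ and $\sqrt s\,\alpha$ have the same law for every $s>0$.

Let $K_0$ be the exceptional set of HPS: the points $x$ at which $\dot\ell_j$ is discontinuous for some $j$ with $x_j>0$. Let $K$ be the set of points $x$ such that
$$\mathsf P\big(x_iA_i=x_jA_j=\max_lx_lA_l>0\big)>0\quad\text{for some }i\ne j\text{ with }\lambda_{ij}<1 .$$
Finally, put $\kappa_j(x)=\mathsf E[A_j\mathbf 1\{j\text{ is the smallest index maximizing }x_iA_i\}]$.

**Lemma 1.**

(a) If $x\in K$, then $\mathsf E\alpha(x)>0$. If $x\notin K$, then $\alpha(x)=W(x)-\sum_j\kappa_j(x)W_j(x_j)$ almost surely.

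(b) The set $K_0$ is Lebesgue null and contains $K$, with equality if all $\lambda_{ij}<1$. Outside $K_0$ we have $\alpha(x)=W(x)-\sum_j\dot\ell_j(x)W_j(x_j)$, which is the limit process of HPS.

### 2.3 Weights and bias

A *weight* is an expression $\nu=\psi\mu$, where $\mu$ is a Borel measure on $[0,1]^d$ and $\psi$ is a real Borel function. We put $|\nu|=|\psi|\mu$. Mass on the axes $\{x_{(2)}=0\}$ is discarded, since $\alpha_n$ and $\alpha$ vanish there.

**Definition 1.** With $m_\nu(s)=|\nu|(\{x_{(2)}>s\})$, the *energy* of $\nu$ is
$$\mathcal E(\nu)=\int_0^1m_\nu(s)^2\,ds=\iint\min(x_{(2)},y_{(2)})\,|\nu|(dx)\,|\nu|(dy).$$

For $l\ge0$ let $S_l=\{x\in[0,1]^d:2^{-l-1}<x_{(2)}\le2^{-l}\}$ and $a_l=2^{-l/2}|\nu|(S_l)$. Splitting the double integral over these shells gives
$$\tfrac12\sum_la_l^2\le\mathcal E(\nu)\le\sum_{l,l'}2^{-|l-l'|/2}a_la_{l'}\le6\sum_la_l^2.\tag{4}$$

We measure the bias by
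$$b_n(x)=\sqrt k\,\sup\big\{|\ell_t(y)-\ell(y)|:0\le y_j\le6(x_j\vee x_{(2)})\text{ for all }j\big\},\qquad x\in[0,1]^d.$$

**Assumption 2.** $\int b_n\,d|\nu|\to0$ as $n\to\infty$.

**Lemma 2.** A weight of finite energy satisfies Assumption 2 in each of the following cases:

(a) Assumption 1 holds and $\int\|x\|^{1+\zeta}\,d|\nu|<\infty$, for instance because $|\nu|$ is finite;

(b) Assumption 1(i) holds and $k=O(n^{\zeta/(1+\zeta)})$;

(c) the copula of $\xi$ is max-stable and $k=o(n^{2/3})$.

## 3 Limit theorems and their sharpness

### 3.1 Integrals against weights of finite energy

Write $I_n(\nu)=\int\alpha_n\,d\nu$. The integral converges absolutely if $\int x_{(2)}\,d|\nu|<\infty$, by (A2) below, and hence if $\mathcal E(\nu)<\infty$.

**Theorem 1.** Let $\ell$ be arbitrary, and let $\nu_1,\dots,\nu_q$ be weights of finite energy that satisfy Assumption 2.

(a) The limits $Z(\nu_r)=\lim_{\eta\downarrow0}\int_{\{x_{(2)}>\eta\}}(\alpha-\mathsf E\alpha)\,d\nu_r$ exist in mean square, and
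$$\big(I_n(\nu_r)-\mathsf EI_n(\nu_r)\big)_{r=1}^q\xrightarrow{d}\big(Z(\nu_r)\big)_{r=1}^q .$$

(b) If $|\nu_r|(K)=0$ for all $r$, the limit is centred normal. Its covariances are the absolutely convergent integrals $\iint\mathsf E[\alpha(x)\alpha(y)]\,\nu_r(dx)\,\nu_{r'}(dy)$.

(c) We have $\mathsf EI_n(\nu_r)\to\int\mathsf E\alpha\,d\nu_r$ under any one of the following conditions:

1. $\int\sqrt{x_{(2)}}\,d|\nu_r|<\infty$;
2. $\nu_r$ has a Lebesgue density $g$ with $\int g(x)^2x_{(2)}^d\,dx<\infty$;
3. the functions $\dot\ell_j$ are Hölder continuous on the unit simplex.

In cases 2 and 3 we have $|\nu_r|(K)=0$, so $I_n(\nu_r)$ itself is asymptotically centred normal.

*Remark 1.* The theorem of HPS is the case in which Assumption 1 holds, the $|\nu_r|$ are finite and $|\nu_r|(K_0)=0$. In their $L^2$ formulation, finiteness of $\mu$ can be replaced by $\sup_ss\,\mu(\{x_{(2)}>s\})<\infty$ as far as the energy is concerned. Indeed $a_l^2\le2^{-l}\mu(S_l)\int_{S_l}\psi^2\,d\mu$, so every $\psi\in L^2(\mu)$ then gives a weight of finite energy.

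### 3.2 Necessity of the conditions

The next result gives a converse to each part of Theorem 1.

**Theorem 2.** Let $\mu$ be a positive Borel measure on $[0,1]^d$.

(a) *Energy.* Suppose that $\sup_xb_n(x)\to0$, that $\int x_{(2)}\,d\mu<\infty$, that $\mu(K)=0$, and that for some $c_0>0$
$$\operatorname{Var}\alpha(x)\ge c_0x_{(2)}\quad\text{for }\mu\text{-almost every }x.\tag{5}$$
If for every bounded Borel function $\psi$ there are constants $c_n$ such that $I_n(\psi\mu)-c_n$ is tight, then $\mathcal E(\mu)<\infty$.

(b) *Normality.* If $\int\sqrt{x_{(2)}}\,d\mu<\infty$, then $Z(\mu)$ is normal, possibly degenerate, if and only if $\mu(K)=0$.

(c) *Centring.* If $\mu$ has finite energy and satisfies Assumption 2, then $\liminf_n\mathsf EI_n(\mu)\ge\int\mathsf E\alpha\,d\mu$. If moreover $\mu$ is carried by a ray in $K$ and $\int\sqrt{x_{(2)}}\,d\mu=\infty$, then $I_n(\mu)\to\infty$ in probability.

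Condition (5) holds on every ray on which $\alpha$ is non-degenerate. In Example 2 it holds on all of $[0,1]^d\setminus K$. We do not claim that finite energy is necessary when (5) fails.

### 3.3 Weighted uniform convergence

Put $D(s,T)=\{x\in[0,T]^d:x_{(2)}\le s\}$. The following bound is sub-Gaussian at every scale, and its stochastic term does not involve $T$. The case $s=T$ corresponds to the bound of Goix et al. (2015).

**Proposition 1.** There are $c,C>0$, depending only on $d$, such that for every $\ell$, all $0<s\le T\le2n/(3k)$ and all $z>0$,
$$\mathsf P\Big(\sup_{D(s,T)}|\alpha_n|>z\sqrt s+\sqrt k\sup_{D(3s/2,\,3T/2)}|\ell_t-\ell|\Big)\le Ce^{-cz^2}.$$

The empirical beta estimator of Kiriliouk et al. (2018) can be written as $\hat\ell^\beta_{n,k}(x)=\mathsf E_N\hat\ell_{n,k}(N/k)$. Here the $N_j\sim\operatorname{Bin}(n,tx_j)$ are independent of each other and of the data. Put $\alpha_n^\beta=\sqrt k(\hat\ell^\beta_{n,k}-\ell)$.

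Let $\tau(x)$ stand for either $x_{(2)}$ or $\|x\|$, and let $w:(0,1]\to(0,\infty)$ be non-decreasing. Weak convergence below refers to the supremum norm on $\{x\in[0,1]^d:\tau(x)>0\}$.

**Theorem 3.** Suppose that $K_0=\emptyset$ and that
$$\sup_xb_n(x)/w(\tau(x))\to0.\tag{6}$$
If
$$\int_0^1\exp\{-c\,w(s)^2/s\}\,\frac{ds}s<\infty\quad\text{for every }c>0,\tag{7}$$
then $\alpha_n/w(\tau)$ and $\alpha_n^\beta/w(\tau)$ both converge weakly to the tight limit $\alpha/w(\tau)$. Conversely, if $\alpha$ is not identically zero and either sequence converges weakly to a tight limit, then (7) holds.

*Remark 2.* The condition $K_0=\emptyset$ is the one Einmahl et al. (2012) use for unweighted convergence. Condition (7) admits $w(s)=s^\gamma$ for $0\le\gamma<1/2$.

Suppose (7) holds. For $\tau(x)=\|x\|$, condition (6) follows from Assumption 1, and the rounding term in (2) may be dropped. For $\tau(x)=x_{(2)}$, condition (6) holds in cases (b) and (c) of Lemma 2.

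### 3.4 Examples

*Example 1 (critical weights).* Let $d=2$, $s=x_1\wedge x_2$ and $\nu(dx)=s^{-3/2}\{\log(e/s)\}^{-\gamma}dx$. Then $a_l$ is of order $(l+1)^{-\gamma}$, so the energy is finite exactly when $\gamma>1/2$. In that case condition 2 of Theorem 1(c) holds. Under Assumption 2, $I_n(\nu)$ is therefore asymptotically centred normal for every $\ell$.

By comparison, the theorem of HPS covers the densities $s^{-\beta}$ only for $\beta<1$. The range $1/2<\gamma\le1$ is also beyond Theorem 3, because $\int\sqrt s\,d\nu=\infty$ there.

*Example 2 (asymmetric logistic model).* Let $\ell(x)=(1-p)\sum_jx_j+p\|x\|$ with $0<p<1$, a case of Example 2 of HPS. Then $K=\{x:x_{(2)}=\|x\|>0\}$. With independent standard Brownian motions $B_0,\dots,B_d$ we may take
$$W(x)=\sqrt{1-p}\sum_{j=1}^dB_j(x_j)+\sqrt p\,B_0(\|x\|).$$
If $x_1$ is the unique largest coordinate, then
$$\alpha(x)=\sum_{j\ge2}\big\{p\sqrt{1-p}\,B_j(x_j)-(1-p)\sqrt p\,B_0(x_j)\big\}.$$
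So (5) holds outside $K$ with $c_0=p^2(1-p)$, and the energy condition is sharp in every dimension.

For $d=2$ we find $\alpha(1,1)=p\sqrt{1-p}\max\{B_1(1),B_2(1)\}-(1-p)\sqrt p\,B_0(1)$. Hence the estimated edge weight $\hat\lambda=\hat\rho(1,1)$ satisfies $\sqrt k(\hat\lambda-p)\xrightarrow{d}-\alpha(1,1)$. This limit is not normal and has mean $-p\sqrt{(1-p)/\pi}$.

## 4 Application to Markov trees

Fix a tree on $\{1,\dots,d\}$ with edge set $E$. For $e\in E$, let $\rho_e$ and $\hat\rho_e$ be the corresponding bivariate margins of $\rho$ and $\hat\rho$. Suppose that $\rho_e=\rho_e(\cdot\,;\beta_e^0)$ belongs to a parametric family indexed by an open subset of $\mathbb R^{p_e}$. Choose $g_e:[0,1]^2\to\mathbb R^{p_e}$ with
$$\iint\|g_e(x,y)\|^2(x\wedge y)^2\,dx\,dy<\infty,\tag{8}$$
and put $\varphi_e(\beta)=\iint\rho_e(\cdot\,;\beta)g_e$. The moment estimator $\hat\beta_e$ solves $\varphi_e(\hat\beta_e)=\iint\hat\rho_eg_e$. HPS require (8) without the factor $(x\wedge y)^2$.

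**Corollary 1.** Suppose each $\varphi_e$ is injective and continuously differentiable, with invertible Jacobian $J_e$ at $\beta_e^0$. Regard the components of $g_e$ as weights on the face of $[0,1]^d$ belonging to $e$, and suppose they satisfy Assumption 2. Then the estimators exist with probability tending to one, and
$$\big(\sqrt k(\hat\beta_e-\beta_e^0)\big)_{e\in E}\xrightarrow{d}\big(-J_e^{-1}Z(g_e)\big)_{e\in E}.$$
The limit is centred normal.

## A Appendix

### A.1 Auxiliary results

In this subsection and in the proof of Proposition 1, the constants $c,C>0$ depend only on $d$. Elsewhere they may also depend on the model and the weights. We write $\|\cdot\|_2$ for the norm of $L^2(\mathsf P)$.

Put $u^i_j=\{1-F_j(\xi^i_j)\}/t$, which is uniform on $[0,1/t]$. Let $H_r(x)$ be the set of vectors $u$ with $u_j\le x_j$ for at least $r$ indices $j$, and let
$$\pi_x(u)=\sum_{r=2}^d\mathbf 1\{u\in H_r(x)\}=(\#\{j:u_j\le x_j\}-1)_+ .$$
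On $[0,1/t]^d$ and $[0,1/t]$, respectively, define
$$\tilde\rho(x)=\frac1k\sum_i\pi_x(u^i),\qquad\rho_t(x)=\mathsf E\tilde\rho(x)=\sum_jx_j-\ell_t(x),\qquad X_n=\sqrt k(\tilde\rho-\rho_t),$$
$$G_j(y)=\frac1k\#\{i:u^i_j\le y\},\qquad W_{n,j}(y)=\sqrt k\{G_j(y)-y\}.$$
Let $[y]=\lceil ky-1/2\rceil$. Let $Q_j(y)$ be the $[y]$th smallest of $u^1_j,\dots,u^n_j$, or zero if $[y]=0$, and write $Q(x)=(Q_j(x_j))_j$. Almost surely,
$$\hat\rho(x)=\tilde\rho(Q(x)),\qquad G_j(Q_j(y))=[y]/k,\qquad\big|[y]/k-y\big|\le1/(2k).\tag{A1}$$

For any index $j_0$ we have $\pi_x(u)\le\sum_{j\ne j_0}\mathbf 1\{u_j\le x_j\}$. Take for $j_0$ the index of a largest coordinate of $x$, and use $[y]\le2ky$. This gives
$$0\le\rho(x),\rho_t(x)\le dx_{(2)},\qquad0\le\hat\rho(x)\le2dx_{(2)},\qquad|\alpha_n(x)|\le2d\sqrt k\,x_{(2)}.\tag{A2}$$
Since $\pi_x^2\le d\pi_x$, we also have $\|X_n(x)\|_2\le d\sqrt{x_{(2)}}$.

We use two standard facts.

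**(F1)** The process $W_n(x)=\sum_jW_{n,j}(x_j)-X_n(x)$ converges weakly to $W$ in the supremum norm on $[0,3]^d$. This is Theorem 19.28 of van der Vaart (1998), applied to the functions $t^{-1/2}\mathbf 1\{u_j\le x_j\text{ for some }j\}$. They form a VC class whose envelope is $o(\sqrt n)$ and has bounded second moment. Their squared $L^2$-distances are at most $\sum_j|x_j-y_j|$, and their covariances converge to those of $W$.

**(F2)** Let $\mathcal H$ be a pointwise measurable VC class of sets, with index bounded in terms of $d$. Suppose all its members lie in one set that contains $u^1$ with probability at most $tv$. Then
$$M=\sup_{H\in\mathcal H}k^{-1/2}\Big|\sum_i\big(\mathbf 1\{u^i\in H\}-\mathsf P(u^i\in H)\big)\Big|$$
satisfies $\mathsf EM\le C\sqrt v$ and $\mathsf P(M>z\sqrt v)\le C\exp\{-c\min(z^2,z\sqrt{kv})\}$. The first bound is Theorem 2.14.1 of van der Vaart and Wellner (1996). The second follows from it by Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5). All classes used below consist of fixed Boolean combinations of coordinate half-spaces, so (F2) applies to them.

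For $s>0$, $x_{(2)}\le s$ and $0<\varepsilon\le1/2$, put
$$s_j=x_j\vee s,\qquad B_\varepsilon(x,s)=\{y\in[0,\infty)^d:|y_j-x_j|\le\varepsilon s_j\text{ for all }j\}.$$

**Lemma 3.** On $B_{1/2}(x,s)$, the one-sided derivatives of $\rho$ in coordinate $j$ lie in $[0,3ds/s_j]$. Hence, for $y,y'$ in this box,
$$|\rho(y)-\rho(y')|\le3d\sum_j\frac s{s_j}|y_j-y_j'| .$$

*Proof.* As a limit of the $\rho_t$, the function $\rho$ is non-decreasing and 1-Lipschitz in each coordinate. This settles the case $x_j\le s$. If $x_j>s$, then on the box $y_j\ge x_j/2$ and $\rho(y)\le3ds/2$. Since $\rho$ is concave and non-negative, its one-sided derivatives in coordinate $j$ are at most $\rho(y)/y_j\le3ds/x_j$. ∎

**Lemma 4.** Let $0<s\le T\le2/(3t)$ and $0<\varepsilon\le1/2$. With probability at least $1-Ce^{-c\varepsilon^2ks}$, we have $Q(x)\in B_\varepsilon(x,s)$ for all $x\in D(s,T)$.

*Proof.* We may assume $\varepsilon^2ks\ge1$. Apply (F2) to the sets $\{u_j\le y\}$, $y\le\min(2^ls,1/t)$, with $v=2^ls$ and $z=\varepsilon\sqrt{kv}/8$. Summing over $l\ge0$ and $j$ shows that, with the stated probability,
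$$|G_j(y)-y|\le\tfrac14\varepsilon(y\vee s)\quad\text{for all }j\text{ and all }y\le1/t.$$
Let $y\le T$ and $\Delta=\varepsilon(y\vee s)$, so that $\Delta\ge2/k$. On the above event, $G_j(y+\Delta)\ge y+\frac58\Delta\ge[y]/k$. If $y\ge\Delta$, then also $G_j(y-\Delta)\le y-\frac34\Delta<[y]/k$. Hence $|Q_j(y)-y|\le\Delta$. ∎

For the rest of this subsection let $x\in[0,1]^d$ and $s=x_{(2)}>0$, and write $B_\varepsilon(x)=B_\varepsilon(x,s)$. Put $Y_j^0=x_j-k^{-1/2}W_{n,j}(x_j)$, and let $Y=Y(x)$ be the coordinatewise projection of $Y^0$ onto $B_{1/2}(x)$. Define
$$\bar\alpha_n(x)=-X_n(x)+\sqrt k\{\rho(x)-\rho(Y)\},\qquad\theta(z)=\min(z,1/z)^{1/8}.$$
Since $\sqrt k\|Y_j-x_j\|_2\le\sqrt{x_j}$, Lemma 3 gives
$$\|\bar\alpha_n(x)\|_2\le C\sqrt s.\tag{A3}$$

**Lemma 5.** $\mathsf E|\alpha_n(x)-\bar\alpha_n(x)|\le Cb_n(x)+C\sqrt s\,\theta(ks)$.

*Proof.* If $ks\le16$, then by (A2) both $\mathsf E|\alpha_n(x)|$ and $\mathsf E|\bar\alpha_n(x)|$ are at most $C\sqrt k\,s\le C\sqrt s\,\theta(ks)$.

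Let $ks>16$. Put $\varepsilon=(ks)^{-1/4}$, $Q=Q(x)$ and $\Omega=\{Q\in B_\varepsilon(x)\}$. By (A2), (A3), Lemma 4 and the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $C\sqrt k\,s\,e^{-c\sqrt{ks}}\le C\sqrt s\,\theta(ks)$. On $\Omega$ we use the identity
$$\alpha_n(x)-\bar\alpha_n(x)=\{X_n(x)-X_n(Q)\}+\sqrt k(\rho-\rho_t)(Q)+\sqrt k\{\rho(Y)-\rho(Q)\}.$$
The middle term is at most $b_n(x)$ in absolute value.

For the first term, let $y^-\le y^+$ be the extreme corners of $B_\varepsilon(x)$. Apply (F2) to the sets $H_r(y)\setminus H_r(y^-)$, $y\in B_\varepsilon(x)$. They lie in $H_r(y^+)\setminus H_r(y^-)$, so we may take
$$v=\rho_t(y^+)-\rho_t(y^-)\le C\varepsilon s+2k^{-1/2}b_n(x),$$
where the inequality uses Lemma 3. The oscillation of $X_n$ over the box therefore has mean at most $C\{\sqrt{\varepsilon s}+b_n(x)+k^{-1/2}\}$.

For the last term, projection is a contraction, so (A1) yields
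$$\sqrt k|Y_j-Q_j|\le\sqrt k|Y^0_j-Q_j|\le|W_{n,j}(x_j)-W_{n,j}(Q_j)|+k^{-1/2}.$$
By (F2), the mean of this on $\Omega$ is at most $C\sqrt{\varepsilon s_j}+k^{-1/2}$. By Lemma 3, the last term thus contributes at most $C(\sqrt{\varepsilon s}+k^{-1/2})$. It remains to note that $k^{-1/2}\le\sqrt{\varepsilon s}=\sqrt s\,\theta(ks)$. ∎

**Lemma 6 (variance inequality).** If $\mathcal E(\nu)<\infty$, then $\operatorname{Var}\int\bar\alpha_n\,d\nu\le C\,\mathcal E(\nu)$.

*Proof.* Delete the $i$th observation from the sums defining $\tilde\rho$ and the $G_j$, keeping $k$ and $t$ fixed. By Lemma 3, $\bar\alpha_n(x)$ changes by at most $k^{-1/2}$ times
$$\pi_x(u^i)+3d\sum_j\frac s{s_j}\mathbf 1\{u^i_j\le x_j\}\le C\max_j\min(1,x_{(2)}/u^i_j).\tag{A4}$$
For $u>0$ put
$$\bar m_\nu(u)=\int\min(1,x_{(2)}/u)\,d|\nu|=\frac1u\int_0^um_\nu(y)\,dy.$$
By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), the variance is at most the sum of the mean squared changes. Together with Hardy's inequality this gives
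$$\operatorname{Var}\int\bar\alpha_n\,d\nu\le C\frac nk\sum_j\mathsf E\,\bar m_\nu(u^1_j)^2\le Cd\int_0^\infty\bar m_\nu(u)^2\,du\le4Cd\,\mathcal E(\nu).\qquad∎$$

Let $\omega(x,\varepsilon)$ be the largest of the oscillations of $\dot\ell_1,\dots,\dot\ell_d$ over $B_\varepsilon(x)$.

**Lemma 7.** We have
$$-C\sqrt s\,\theta(ks)\le\mathsf E\bar\alpha_n(x)\le C\sqrt s\,\theta(ks)+C\sqrt s\,\omega\big(x,(ks)^{-1/4}\big)^{1/2},$$
where the last term is omitted if $ks\le16$. Moreover, for every $\ell$, every $l\ge0$ and $0<\varepsilon\le1/2$,
$$\int_{S_l}\omega(x,\varepsilon)\,dx\le C\varepsilon\,2^{-l(d-1)}.\tag{A5}$$

*Proof.* We have $\mathsf E\bar\alpha_n(x)=\sqrt k\,\mathsf E\{\rho(x)-\rho(Y)\}$. The case $ks\le16$ follows from (A2), so let $ks>16$ and $\varepsilon=(ks)^{-1/4}$.

The variable $Y_j^0$ has mean $x_j$ and variance at most $x_j/k$. The projection moves it only if $|Y_j^0-x_j|>x_j/2$, and then by at most $|Y_j^0-x_j|$. Hence $|\mathsf EY_j-x_j|\le2/k$. Jensen's inequality now gives $\mathsf E\rho(Y)\le\rho(x)+2d/k$, which proves the lower bound.

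For the upper bound, put $\dot\rho_j=1-\dot\ell_j$. Changing one coordinate at a time gives
$$\Big|\rho(Y)-\rho(x)-\sum_j\dot\rho_j(x)(Y_j-x_j)\Big|\le\sum_jo_j|Y_j-x_j|,$$
where $o_j=3ds/s_j$ is always allowed by Lemma 3. If $Y\in B_\varepsilon(x)$, then $o_j=\omega(x,\varepsilon)$ is allowed too, and hence so is the geometric mean $\{3d\,\omega(x,\varepsilon)s/s_j\}^{1/2}$. Chebyshev's inequality gives $\mathsf P(Y\notin B_\varepsilon(x))\le d(ks)^{-1/2}$. Now take expectations, using $\sqrt k\|Y_j-x_j\|_2\le\sqrt{s_j}$ and the Cauchy–Schwarz inequality on the exceptional event. The linear term has mean at most $2d/k$ in absolute value, and the upper bound follows.

To prove (A5), extend $\dot\ell_j$ to $\mathbb R^d$ by (1). It takes values in $[0,1]$, is non-decreasing in coordinate $j$, and is non-increasing in the others. The shell $S_l$ is covered by $d$ boxes $P=\prod_i[0,p_i]$, each with one side equal to $1$ and the others equal to $2^{-l}$. Put $h_j=p_j$ and $h_i=-p_i$ for $i\ne j$. For $x\in P\cap S_l$, the oscillation of $\dot\ell_j$ over $B_\varepsilon(x)$ is at most
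$$\dot\ell_j(x+\varepsilon h)-\dot\ell_j(x-\varepsilon h).$$
This difference is non-negative everywhere. Its integral over $P$ is at most the volume of $(P+\varepsilon h)\setminus(P-\varepsilon h)$, which is at most $2d\varepsilon\,2^{-l(d-1)}$. Sum over $j$ and over the boxes. ∎

### A.2 Proofs

**Proof of Lemma 1.** Let $h_j=0$ whenever $x_j=0$. Put $M=\max_jx_jA_j$, and let $J$ be the set of maximizing indices. Dominated convergence gives
$$\ell'(x;h)=\mathsf E\big[M\max_{j\in J}(h_j/x_j);\,M>0\big]\ge\sum_j\kappa_j(x)h_j.$$
Thus $\alpha(x)\ge W(x)-\sum_j\kappa_j(x)W_j(x_j)$, with almost sure equality if and only if $\mathsf E\alpha(x)=0$. Take $A$ independent of $W$. By the symmetry of $W$,
$$2\,\mathsf E\alpha(x)=\mathsf E\Big[M\max_{i,j\in J}\Big\{\frac{W_i(x_i)}{x_i}-\frac{W_j(x_j)}{x_j}\Big\};\,M>0\Big].$$
For $i\ne j$, the difference in braces is degenerate exactly when $x_i=x_j$ and $\lambda_{ij}=1$. If $\lambda_{ij}=1$, then $A_i=A_j$ almost surely, so a tie at $M>0$ forces $x_i=x_j$. Hence $\mathsf E\alpha(x)>0$ if and only if $x\in K$. This proves (a).

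Suppose that ties at $M>0$ have probability zero. Then (1) shows that, whenever $x_j>0$, the function $\dot\ell_j$ is continuous at $x$ and equals $\kappa_j(x)$ there. The inequality for $\ell'$ above is then an equality. Otherwise, the left and right partial derivatives differ for some $j$ with $x_j>0$, and $\dot\ell_j$ is discontinuous at $x$. So $K_0$ is exactly the set where such ties have positive probability. It is Lebesgue null because convex functions are differentiable almost everywhere. This proves (b). ∎

**Proof of Lemma 2.** Under Assumption 1(i), the identity $\ell_t(ay)=a\ell_{ta}(y)$ and (A2) give
$$b_n(x)\le C\sqrt k\min\{x_{(2)},\,t^\zeta\|x\|^{1+\zeta}\}.\tag{A6}$$
This proves (a), since $\sqrt k\,t^\zeta\to0$ there. In (b), $kt^\zeta$ is bounded, and the Cauchy–Schwarz inequality gives
$$\int\min(x_{(2)},t^\zeta)\,d|\nu|=\int_0^{t^\zeta}m_\nu(s)\,ds=o(t^{\zeta/2}).$$

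In (c), let $y\in[0,6]^d$ and $z_j=-\log(1-ty_j)$. Then
$$t\rho_t(y)=\Big\{\sum_jty_j-1+\prod_j(1-ty_j)\Big\}+(e^{\rho(z)}-1)\prod_j(1-ty_j).$$
The first term lies between $0$ and $t^2\sum_{i<j}y_iy_j\le Ct^2y_{(2)}$. Monotonicity and homogeneity give $\rho(z)=t\rho(y)\{1+O(t)\}$, so the second term is also $t\rho(y)\{1+O(t)\}$. Therefore
$$b_n(x)\le C\sqrt k\,t\,x_{(2)}.\tag{A7}$$
Since $\sqrt k\,t\to0$ and $\int x_{(2)}\,d|\nu|<\infty$, (c) follows. ∎

**Proof of Theorem 1.** Write $\nu$ for any of the weights. For $\gamma>0$, the sum $\sum_l\theta(k2^{-l})^\gamma$ is bounded in $k$, and each term tends to zero. Hence
$$\sum_lc_l\,\theta(k2^{-l})^\gamma\to0\quad\text{for every sequence }c_l\to0.\tag{A8}$$
By (4) we have $a_l\to0$, and so
$$\int\sqrt{x_{(2)}}\;\theta(kx_{(2)})^\gamma\,d|\nu|\to0.\tag{A9}$$
Lemma 5 and Assumption 2 now give $\mathsf E|I_n(\nu)-\int\bar\alpha_n\,d\nu|\to0$. We may therefore replace $\alpha_n$ by $\bar\alpha_n$ throughout.

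(a) The process $\bar\alpha_n$ is a function of $W_n$, and $|\bar\alpha_n|\le(2d+1)\sup|W_n|$. By (F1) and the almost sure representation theorem, we may assume that $W_n\to W$ uniformly.

Fix $x$ with $x_{(2)}>0$. Since $W_{n,j}(0)=0$, the projection defining $Y$ is eventually inactive, and $\sqrt k(Y-x)\to-\mathbf W(x)$. As $\rho$ is Lipschitz,
$$\bar\alpha_n(x)\to W(x)-\sum_jW_j(x_j)-\rho'(x;-\mathbf W(x))=\alpha(x).$$
By (A3), also $\mathsf E\bar\alpha_n(x)\to\mathsf E\alpha(x)$. For finite weights, dominated convergence now gives the joint convergence in (a). Lemma 6 and Fatou's lemma then give $\operatorname{Var}\int\alpha\,d\nu\le C\mathcal E(\nu)$ for finite $\nu$.

For general $\nu$, the restriction to $\{x_{(2)}>\eta\}$ is finite. The restriction to $\{x_{(2)}\le\eta\}$ has energy at most $\int_0^\eta m_\nu^2$, which tends to zero with $\eta$. So the integrals defining $Z(\nu)$ are Cauchy in mean square. By Lemma 6, the variance of $\int_{\{x_{(2)}\le\eta\}}\bar\alpha_n\,d\nu$ tends to zero with $\eta$, uniformly in $n$. Letting first $n\to\infty$ and then $\eta\downarrow0$ proves (a).

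(b) By Lemma 1 and Fubini's theorem, the truncated integrals are almost surely linear in $W$. Their mean-square limits are therefore jointly centred normal.

For $x\notin K$, put $c_j(x)=1-\kappa_j(x)$ and $X(x)=\sum_jW_j(x_j)-W(x)$. Since $\kappa(x)$ is a subgradient of $\ell$ at $x$ with entries in $[0,1]$, Lemmas 1 and 3 give
$$\alpha(x)=\sum_jc_j(x)W_j(x_j)-X(x),\qquad0\le c_j(x)\le\frac{3d\,x_{(2)}}{x_j\vee x_{(2)}}.\tag{A10}$$
Thus, for $x,y\notin K$, we have $\mathsf E[\alpha(x)\alpha(y)]=\lim t^{-1}\mathsf E[\phi_x(u^1)\phi_y(u^1)]$, where $\phi_x(u)=\sum_jc_j(x)\mathbf 1\{u_j\le x_j\}-\pi_x(u)$. The bound (A4) applies to $|\phi_x|$, and the maximum there is attained at the smallest $u_j$ for every $x$. Hence
$$|\mathsf E[\alpha(x)\alpha(y)]|\le C\int_0^\infty\min(1,x_{(2)}/u)\min(1,y_{(2)}/u)\,du.$$
Integrating against $|\nu_r|\otimes|\nu_{r'}|$ gives $C\int\bar m_{\nu_r}\bar m_{\nu_{r'}}$, which is finite by Hardy's inequality. The covariance formula follows by dominated convergence.

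(c) Under condition 1, use (A3) and dominated convergence. Under conditions 2 and 3, Lemma 1 gives $|\nu|(K)=0$. By Lemma 7 and (A9), it then suffices to show that
$$\int_{\{kx_{(2)}>16\}}\sqrt{x_{(2)}}\;\omega\big(x,(kx_{(2)})^{-1/4}\big)^{1/2}\,d|\nu|\to0.\tag{A11}$$

Under condition 2, put $c_l^2=2^{-ld}\int_{S_l}g^2\,dx$. These numbers are summable. By the Cauchy–Schwarz inequality and (A5), the shell $S_l$ contributes at most $Cc_l\theta(k2^{-l})$ to (A11). Now apply (A8).

Under condition 3, let $\gamma\in(0,1]$ be the Hölder exponent. The $\dot\ell_j$ are homogeneous of order zero, and $\|y-x\|\le\varepsilon\|x\|$ on $B_\varepsilon(x)$. So $\omega(x,\varepsilon)\le C\varepsilon^\gamma$, and (A11) follows from (A9). ∎

**Proof of Theorem 2.** (a) Let $\alpha_n'$ be an independent copy of $\alpha_n$, and put $T_n\psi=\int(\alpha_n-\alpha_n')\psi\,d\mu$. By (A2), $T_n$ is a continuous linear map from the Banach space of bounded Borel functions into $L^0(\mathsf P)$. By hypothesis, $(T_n\psi)_n$ is bounded in probability for each $\psi$. The Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) shows that the $T_n$ are equicontinuous. So there is $M<\infty$ with $\mathsf P(|T_n\psi|>M)\le1/4$ for all $n$ and all $|\psi|\le1$.

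If such a $\psi$ is supported on finitely many shells, Theorem 1 shows that $T_n\psi$ is asymptotically centred normal with variance $2\|\int\alpha\psi\,d\mu\|_2^2$. Therefore
$$\Big\|\int\alpha\psi\,d\mu\Big\|_2\le C\quad\text{for all these }\psi.\tag{A12}$$

Next, the family $\{\alpha(x):x\in[0,\infty)^d\setminus K,\ 0<x_{(2)}\le1\}$ is totally bounded in $L^2(\mathsf P)$. To see this, use (A10), which extends to the whole orthant by homogeneity. The terms $c_j(x)W_j(x_j)$ form a totally bounded family, because $c_j\le1$ and their norms are at most $3d/\sqrt{x_j}$. For the remaining term,
$$\|X(x)-X(y)\|_2^2\le d\{\rho(x\vee y)-\rho(x\wedge y)\}.$$
The function $\rho$ extends continuously to the compact set $[0,1]^{d-1}\times[0,\infty]$, being bounded there, monotone in the last coordinate and Lipschitz in the others. The same holds after permuting coordinates, which proves total boundedness.

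By self-similarity, there is thus an integer $\mathcal N$, independent of $l$, such that $S_l\setminus K$ splits into $\mathcal N$ Borel sets on each of which
$$\|\alpha(x)-\alpha(y)\|_2\le\tfrac12(c_02^{-l-1})^{1/2}.$$
One of them, say $P_l$, has $\mu(P_l)\ge\mu(S_l)/\mathcal N$. By (5) and the triangle inequality, $V_l=\int_{P_l}\alpha\,d\mu$ satisfies $\|V_l\|_2\ge ca_l$. Apply (A12) to $\psi=\sum_{l\le L}\pm\mathbf 1_{P_l}$, square, and average over all choices of signs. This gives $\sum_{l\le L}\|V_l\|_2^2\le C^2$ for every $L$. By (4), $\mathcal E(\mu)<\infty$.

(b) If $\mu(K)=0$, then $Z(\mu)$ is linear in $W$ by Lemma 1, and hence normal. For the converse, write $s=x_{(2)}$ and $s_j=x_j\vee s$, and consider
$$\Xi(x)=\Big(X(x),\ \frac s{s_1}W_1(x_1),\ \dots,\ \frac s{s_d}W_d(x_d)\Big).$$
Each component has standard deviation at most $d\sqrt s$. So $\Xi$ is a centred Gaussian element of the separable space $L^1(\mu)^{d+1}$. We have $\int\alpha\,d\mu=\Phi(\Xi)$, where
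$$\Phi(f_0,\dots,f_d)=-\int\{f_0(x)+\rho'(x;h(x))\}\,\mu(dx),\qquad h_j(x)=-\frac{s_j}sf_j(x)\mathbf 1\{x_j>0\}.$$
The functional $\Phi$ is sublinear because $\rho$ is concave, and it is Lipschitz by Lemma 3. Let $\mathcal L$ be the convex set of continuous linear functionals dominated by $\Phi$. By the Hahn–Banach theorem and separability, $\Phi$ is the supremum of countably many members of $\mathcal L$.

Suppose that $\Phi(\Xi)$ is normal with mean $m$ and standard deviation $\sigma\ge0$. For $L\in\mathcal L$, let $\sigma_L$ be the standard deviation of the centred normal variable $L(\Xi)$. Since $L(\Xi)\le\Phi(\Xi)$, comparing quantiles gives $\sigma_Lz\le m+\sigma z$ for all real $z$. Hence $\sigma_L=\sigma$.

Apply this to $L$, $L'$ and $(L+L')/2$. The parallelogram law gives $L(\Xi)=L'(\Xi)$ almost surely. Consequently $\Phi(\Xi)=L(\Xi)$ almost surely, so $\int\mathsf E\alpha\,d\mu=0$. Lemma 1 now gives $\mu(K)=0$.

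(c) By Lemma 7, the functions $\mathsf E\bar\alpha_n(x)+C\sqrt{x_{(2)}}\,\theta(kx_{(2)})$ are non-negative. They converge pointwise to $\mathsf E\alpha(x)$. Fatou's lemma, (A9) and Lemma 5 give the first claim. On a ray in $K$, $\mathsf E\alpha(x)$ is a positive multiple of $\sqrt{x_{(2)}}$, so $\mathsf EI_n(\mu)\to\infty$. The second claim follows from Theorem 1(a). ∎

**Proof of Proposition 1.** By (A2), the event is empty unless $z\le2d\sqrt{ks}$, which we now assume. Put $\varepsilon=z/(6d^2\sqrt{ks})\le1/2$. By Lemma 4, outside an event of probability $Ce^{-cz^2}$, every $x\in D(s,T)$ satisfies
$$Q(x)\in B_\varepsilon(x,s)\subseteq D(3s/2,3T/2).$$
Write
$$\alpha_n(x)=\sqrt k\{\rho(x)-\rho(Q(x))\}+\sqrt k(\ell_t-\ell)(Q(x))-X_n(Q(x)).$$
By Lemma 3, the first term is at most $3d^2\sqrt k\,s\varepsilon=z\sqrt s/2$ in absolute value. The second is bounded by the bias term in the statement.

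For $r\ge2$ and $y_{(2)}\le3s/2$, the set $H_r(y)$ lies in $\{\min_ju_j\le3s/2\}$. Apply (F2) with $v=3ds/2$. The supremum of $|X_n|$ over $D(3s/2,3T/2)$ exceeds $z\sqrt s/2$ with probability at most $C\exp\{-c\min(z^2,z\sqrt{ks})\}$. Since $z\le2d\sqrt{ks}$, this is of the required form. ∎

**Proof of Theorem 3.** By (6), $\sup_xb_n(x)\to0$.

*Step 1: unweighted convergence.* This step follows Einmahl et al. (2012) and Kiriliouk et al. (2018). Each $\dot\ell_j$ takes values in $[0,1]$ and is continuous where $x_j>0$. So for every $\eta>0$ there is a bounded non-decreasing function $\varpi_\eta$, tending to zero at zero, such that for $x\in[0,2]^d$ and $y\ge0$,
$$\Big|\ell(y)-\ell(x)-\sum_j\dot\ell_j(x)(y_j-x_j)\Big|\le\sum_j|y_j-x_j|\big(\mathbf 1\{x_j\le\eta\}+\varpi_\eta(\|y-x\|)\big).\tag{A13}$$
By Lemma 4, (A1) and (F1), uniformly on $[0,2]^d$,
$$\sqrt k\{Q_j(x_j)-x_j\}=-W_{n,j}(x_j)+o_p(1),\qquad\alpha_n(x)=W_n(x)+\sqrt k\{\ell(Q(x))-\ell(x)\}+o_p(1).$$
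Apply (A13), and let $n\to\infty$ and then $\eta\downarrow0$. Since $W_j(0)=0$, we obtain $\alpha_n(x)=W_n(x)-\sum_j\dot\ell_j(x)W_{n,j}(x_j)+o_p(1)$ uniformly. Hence $\alpha_n$ converges weakly on $[0,2]^d$ to $\alpha$, which has continuous paths.

For $x\in[0,1]^d$,
$$\alpha_n^\beta(x)-\alpha_n(x)=\mathsf E_N\{\alpha_n(N/k)-\alpha_n(x)\}+\sqrt k\{\mathsf E_N\ell(N/k)-\ell(x)\}.$$
The variable $N_j/k$ has mean $x_j$ and variance at most $x_j/k$. So the last term tends to zero uniformly, by (A13).

Split the first term according to whether $\|N/k-x\|\le\delta$, where $\delta\le1$. The part where this holds is bounded by the $\delta$-modulus of continuity of $\alpha_n$ on $[0,2]^d$. The other part is at most $C/(\delta\sqrt k)$, because $|\alpha_n(y)-\alpha_n(x)|\le C\sqrt k(\|y-x\|+1/k)$. Thus $\sup_{[0,1]^d}|\alpha_n^\beta-\alpha_n|=o_p(1)$.

*Step 2: a local bound for the beta estimator.* Let $s=2^{-l}$. Put $T=2$ if $\tau(x)=x_{(2)}$, and $T=2s$ if $\tau(x)=\|x\|$. Let $M_{n,l}=\sup_{D(2s,T)}|\alpha_n|$. We claim that for $x\in[0,1]^d$ with $\tau(x)\le s$,
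$$\max\{|\alpha_n(x)|,|\alpha_n^\beta(x)|\}\le M_{n,l}+C\sqrt s.\tag{A14}$$
For $\alpha_n$ this is immediate. For the beta estimator, write $\alpha^\beta_n(x)=\sqrt k\,\mathsf E_N\{\rho(x)-\hat\rho(N/k)\}$. Since $B_{1/2}(x,s)\subseteq D(2s,T)$, Lemma 3 shows that the event $\{N/k\in B_{1/2}(x,s)\}$ contributes at most $M_{n,l}+C\sqrt s$.

The complementary event has probability at most $\min\{1,4d/(ks)\}$, by Chebyshev's inequality. If $j_0$ indexes a largest coordinate of $x$, then always
$$|\rho(x)-\hat\rho(N/k)|\le2ds+\sum_{j\ne j_0}|N_j/k-x_j|.$$
So the complementary event contributes at most $C\sqrt s$, and (A14) follows.

*Step 3: sufficiency.* By monotonicity of $w$, condition (7) implies
$$\sum_l\exp\{-c\,2^lw(2^{-l})^2\}<\infty\quad\text{for every }c>0.$$
In particular, $\sqrt s/w(s)\to0$ as $s\downarrow0$.

Fix $\delta>0$ and apply Proposition 1 to $M_{n,l}$. Its bias term is at most $\sup\{b_n(x):\tau(x)=2^{-l-1}\}$. By (6), this is at most $\delta w(2^{-l-1})$ for all $l$ once $n$ is large. Hence
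$$\mathsf P\{M_{n,l}>2\delta w(2^{-l-1})\}\le C\exp\{-c\delta^22^lw(2^{-l-1})^2\}.$$
Sum over $l\ge L$ and use (A14). This gives
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathsf P\Big(\sup_{0<\tau(x)\le2^{-L}}\frac{\max\{|\alpha_n(x)|,|\alpha^\beta_n(x)|\}}{w(\tau(x))}>3\delta\Big)=0.$$
The bounds on each dyadic block pass to $\alpha$ by Step 1 and the portmanteau theorem. So the same statement holds for $\alpha$, and $\alpha/w(\tau)$ is tight. On $\{\tau>2^{-L}\}$ the function $1/w(\tau)$ is bounded, and Step 1 applies there. Letting $L\to\infty$ proves the weak convergence.

*Step 4: necessity.* By Step 1, a tight weak limit is a version of the Gaussian process $\alpha/w(\tau)$. Choose $x^0\in[0,1]^d$ with $\operatorname{Var}\alpha(x^0)>0$. Since $0\le\mathsf E[W(x)W(y)]\le\min\{\ell(x),\ell(y)\}$, we have
$$|\mathsf E[\alpha(ax^0)\alpha(a'x^0)]|\le C\min(a,a').$$
Put $y_l=L^{-l}\tau(x^0)$. For $L$ large, the variables $\alpha(L^{-l}x^0)/w(y_l)$, $l\ge0$, have pairwise correlations at most $1/2$. Their standard deviations are $\sigma_l=c_1\sqrt{y_l}/w(y_l)$ with $c_1>0$. Those with $\sigma_l>\varepsilon$ are thus $\varepsilon$-separated in $L^2(\mathsf P)$.

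A tight Gaussian process has a totally bounded index set and uniformly continuous paths for its standard deviation metric (van der Vaart and Wellner, 1996, Example 1.5.10). Its covering numbers therefore satisfy $\varepsilon^2\log\mathcal N(\varepsilon)\to0$ (Ledoux and Talagrand, 1991, Corollary 3.19). Hence the decreasing rearrangement $(\sigma_i^*)$ of $(\sigma_l)$ satisfies $(\sigma_i^*)^2\log i\to0$. It follows that $\sum_l\exp(-c/\sigma_l^2)<\infty$ for every $c>0$.

Finally, $w(s)^2/s\ge w(y_{l+1})^2/(Ly_{l+1})$ for $s\in[y_{l+1},y_l]$. Summing the integrals over these intervals gives (7). ∎

**Proof of Remark 2.** Under (7), $\sqrt s/w(s)$ is bounded on $(0,1]$ and tends to zero at zero. Therefore
$$\sup_{0<s\le1}\frac{\min(s,a)}{\sqrt a\,w(s)}\le\sup_{0<s\le a}\frac{\sqrt s}{w(s)}\to0,\qquad a\downarrow0.$$
With $a=1/k$, this disposes of the rounding term when $\tau(x)=\|x\|$. With $a=t^\zeta$ and (A6), it gives (6) in case (b) of Lemma 2. The remaining claims about (6) follow from (A6), (A7) and the boundedness of $s/w(s)$. ∎

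**Proof of Corollary 1.** On the face belonging to $e=(a,b)$ we have $x_{(2)}=x_a\wedge x_b$, and $\alpha_n$ and $\alpha$ coincide with their bivariate versions. By (8), the Cauchy–Schwarz inequality and (4), the components of $g_e$ have finite energy. By Lemma 1 in dimension two, they do not charge $K$. Theorem 1(a) and (b) give joint asymptotic normality of the centred integrals.

Theorem 1(c) with condition 2, applied to each pair $(\xi_a,\xi_b)$, shows that the means tend to zero. Hence $\sqrt k\{\iint\hat\rho_eg_e-\varphi_e(\beta_e^0)\}$ converges to $-Z(g_e)$, jointly in $e$. The inverse function theorem and the delta method complete the proof. ∎
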